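# Infinite Neural Operators Revisited: One central limit theorem per layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators with Gaussian priors become function-valued Gaussian processes when their widths grow one after another, according to the main theorem of de Souza et al. (2025). We give a short proof. Each limit is the central limit theorem for i.i.d. random functions, carried to the output through layers of fixed size. The argument needs no reproducing kernel Hilbert spaces, limits of random covariance functions or characteristic functions, and it gives convergence in distribution in the norm topology. The printed theorem omits a moment condition and a continuity condition that its proof uses, and we show that it is false if either is left out. We keep the first and require continuity of the activation only at the origin.

## 1 Introduction

A neural operator (NO; Kovachki et al., 2023) is a network whose neurons hold functions. Its connections combine scalar weights with integral operators, and its activation acts point by point.

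Wide random networks with scalar neurons have long been known to approach Gaussian processes (GPs; Neal, 1995). The corresponding result for NOs of any depth is Theorem 3.1 of de Souza et al. (2025), whose proof is the only one we know. It conditions on a hidden layer, applies a strong law to the empirical covariance function, and derives a composition lemma through characteristic functions. A second characteristic-function argument moves the earlier limits through each new layer.

Here we take the limit of the neurons themselves. If the channels of one layer are i.i.d., the next layer is a normalized sum of i.i.d. random functions, so it converges to a Gaussian layer with i.i.d. channels. Each limit therefore returns a model of the same kind with one layer fewer. This is the plan of Neal (1995) and Lee et al. (2018) for dense networks. For operators, the one thing left to check is that the activation preserves convergence in distribution in $L^2$.

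We also examine the hypotheses. The theorem cannot be proved exactly as printed: with the Heaviside activation and four layers, the limit may not exist. We state two conditions on which the original proof tacitly relies, weaken one of them, and show that neither can be deleted.

## 2 Background

We fix the model in Section 2.1, the probabilistic tools in Section 2.2, and the limiting objects in Section 2.3.

### 2.1 Neural operators and their priors

Let $\mu$ be a nonzero $\sigma$-finite Borel measure on $\mathcal X\subseteq\mathbb R^{d_x}$, and write $L^2=L^2(\mathcal X,\mu)$. The activation $\sigma:\mathbb R\to\mathbb R$ is a Borel function with

$$\sigma(u):=\sigma\circ u\in L^2\qquad\text{for every }u\in L^2. \tag{1}$$

It acts componentwise on tuples of functions.

**Connections.** A connection in layer $\ell$ is the random linear operator

$$(B^{(\ell)}u)(y)=\int k^{(\ell)}(y,x)\,u(x)\,d\mu(x)+w^{(\ell)}u(y).$$

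Here $w^{(\ell)}\sim\mathcal N(0,s_\ell^2)$. The kernel $k^{(\ell)}$ is an independent centered Gaussian element of $L^2(\mathcal X\times\mathcal X)$, with covariance function $\kappa_\ell(y,x,y',x')$. By Cauchy–Schwarz,

$$\|Bu\|\le(\|k\|+|w|)\,\|u\|. \tag{2}$$

Thus $Bu$ is jointly continuous in $(k,w,u)$. Moreover, if $V$ is independent of $B$ and $\mathbb E\|V\|^2<\infty$, then $BV$ is centered and $\mathbb E\|BV\|^2<\infty$.

**Layers.** Take widths $J_0,\dots,J_D$ with $J_D=1$, and mutually independent copies $B^{(\ell)}_{ij}$ of the $B^{(\ell)}$. Set

$$H^{(\ell)}[u]_i=\frac1{\sqrt{J_{\ell-1}}}\sum_{j=1}^{J_{\ell-1}}B^{(\ell)}_{ij}u_j\quad(i\le J_\ell),\qquad Z=H^{(D)}\circ\sigma\circ\cdots\circ\sigma\circ H^{(1)}.$$

This is the model of de Souza et al. (2025), without their requirement that kernels and layer outputs lie in reproducing kernel Hilbert spaces (RKHSs).

### 2.2 Limits in Hilbert spaces

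We write $\Rightarrow$ for convergence in distribution in the norm topology. Random elements of $L^2$ are represented by jointly measurable functions of $(\omega,x)$. The following classical result is reproved in Appendix B.1.

**Theorem 2.1 (Central limit theorem; see Varadhan, 1962).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. centered elements of a separable Hilbert space with $\mathbb E\|\xi_1\|^2<\infty$. Let $G$ be centered Gaussian with the same covariance. Then $J^{-1/2}\sum_{j\le J}\xi_j\Rightarrow G$.*

Besides the portmanteau, continuous mapping and Tietze extension theorems, we use two textbook facts.

- *Skorokhod's representation.* A sequence that converges in distribution in a separable metric space can be realized, with the same individual laws, so that it converges almost surely.
- *Lusin's theorem.* Given a Borel function and a locally finite Borel measure on $\mathbb R\setminus\{0\}$, there is an open set of arbitrarily small measure such that the function's restriction to the complement is continuous.

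### 2.3 Function-valued Gaussian processes

A *random operator* is a family $Y=(Y[f])_f$ of random elements of $L^2$, indexed by $f\in(L^2)^{J_0}$. It is a *centered function-valued GP* if the variables $\langle h,Y[f]\rangle$, over all $h\in L^2$ and all $f$, are jointly centered Gaussian. For random operators, $\Rightarrow$ means convergence of $(Y[f_1],\dots,Y[f_N])$ in distribution in $(L^2)^N$, for every finite list of inputs.

Every square-integrable random operator $U$ considered below has a *Gaussian counterpart* with the same second moments. To construct it, take an orthonormal basis $(\phi_r)$ of the separable space $L^2(\mathbb P)$ on which $U$ is defined, and new i.i.d. standard normals $\gamma_r$. Put

$$\widehat U[f]=\sum_r\gamma_r\,\mathbb E\big[\phi_r\,U[f]\big].$$

This is the usual isonormal construction. By Parseval's identity, the series converges in mean square and defines a centered GP with the second moments of $U$. The same series gives the point values $\widehat U[f](x)$ for $x$ outside a null set depending on $f$. These are therefore also jointly centered Gaussian, with the second moments of the $U[f](x)$.

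## 3 Wide neural operators as Gaussian processes

The limit can be described with one connection per hidden layer. Let $G^{(1)}$ be the Gaussian counterpart of one channel of $H^{(1)}$. That channel is already Gaussian, so the two have the same law. Recursively, with $B^{(\ell+1)}$ independent of $G^{(\ell)}$, let

$$G^{(\ell+1)}\ \text{ be the Gaussian counterpart of }\ f\mapsto B^{(\ell+1)}\sigma\big(G^{(\ell)}[f]\big). \tag{3}$$

**Theorem 3.1 (de Souza et al., 2025, with hypotheses made explicit).** *In the setting of Section 2.1, assume:*

- **(M)** *$\mathbb E\|\sigma(G^{(\ell)}[f])\|^2<\infty$ for every $f$, successively for $\ell=1,\dots,D-1$, so that (3) is defined;*
- **(C)** *$\sigma$ is continuous at $0$.*

*Then each limit in $\lim_{J_{D-1}\to\infty}\cdots\lim_{J_1\to\infty}Z$ exists in distribution, with the later widths held fixed. The result is the centered function-valued GP $G^{(D)}$. Its covariance function $c_\infty=c^{(D)}$ is obtained from $q^{(0)}[f,g](x,x')=f(x)^\top g(x')/J_0$ by*

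$$c^{(\ell)}[f,g](y,y')=s_\ell^2\,q^{(\ell-1)}[f,g](y,y')+\iint\kappa_\ell(y,x,y',x')\,q^{(\ell-1)}[f,g](x,x')\,d\mu(x)\,d\mu(x'), \tag{4}$$

$$q^{(\ell)}[f,g](x,x')=\mathbb E[\sigma(a)\sigma(b)],\quad
\binom ab\sim\mathcal N\!\left(0,\begin{bmatrix}c^{(\ell)}[f,f](x,x)&c^{(\ell)}[f,g](x,x')\\ c^{(\ell)}[f,g](x,x')&c^{(\ell)}[g,g](x',x')\end{bmatrix}\right). \tag{5}$$

Equations (4) and (5) are the covariance maps of de Souza et al. (2025). Our mode of convergence implies the joint convergence of inner products that they consider. Conditions (M) and (C) are discussed in Section 4. We now state the only lemma the proof needs, and then outline the proof.

### 3.1 Passing limits through the activation

Call a random element of $(L^2)^m$ a *Gaussian mixture* if it is centered Gaussian conditionally on some other random element. A layer applied to finitely many inputs independent of its parameters produces a Gaussian mixture. Indeed, given those inputs, the output is a bounded linear image of the Gaussian parameters.

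**Lemma 3.2 (Activations preserve limits).** *Assume (1) and (C). If $V_n\Rightarrow V$ in $(L^2)^m$ and each $V_n$ is a Gaussian mixture, then $\sigma(V_n)\Rightarrow\sigma(V)$.*

For continuous $\sigma$, this follows from the continuity of superposition operators (Krasnosel'skii, 1951). Appendix B.2 proves the lemma directly. Discontinuities away from the origin do no harm because every centered normal density, whatever its variance, lies below the single function $1/|t|$.

### 3.2 Outline of the proof of Theorem 3.1

The full argument is in Appendix B.3.

**Step 1.** Let $Y^{(\ell)}$ be the network whose first $\ell$ layers are replaced by $J_\ell$ independent copies of $G^{(\ell)}$. Then $Y^{(1)}$ has the law of $Z$, and $Y^{(D)}=G^{(D)}$.

**Step 2.** Layer $\ell+1$ of $Y^{(\ell)}$ is a normalized sum of $J_\ell$ i.i.d. terms. By Theorem 2.1, it converges to independent copies of $G^{(\ell+1)}$.

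**Step 3.** The remaining layers have fixed size and preserve this convergence, by (2) and Lemma 3.2. Hence $Y^{(\ell)}\Rightarrow Y^{(\ell+1)}$.

The formulas for the covariance play no part in these steps. They are read off from (3) in Appendix A.

## 4 Hypotheses and counterexamples

Neither (M) nor (C) appears in the printed theorem. We explain where they enter the original proof and why they cannot be deleted. The proofs are in Appendix C and are not needed for Theorem 3.1.

### 4.1 The moment condition

The original proof applies the strong law in $L^2(\mathcal X\times\mathcal X)$ to copies of $\sigma(G^{(\ell)}[f])\otimes\sigma(G^{(\ell)}[f])$. The integrability hypothesis of that law is exactly (M). On the usual domains, such as a torus with Lebesgue measure, (M) is automatic.

**Proposition 4.1.** *Condition (M) follows from (1) if $\mu$ has no atoms. It also holds if $\mu$ is finite and $|\sigma(t)|\le C(1+|t|)$. On a one-point domain, there is a continuous $\sigma$ satisfying (1) for which the limit does not exist.*

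### 4.2 The continuity condition

The original inductive step (de Souza et al., 2025, Appendix B.3) treats the conditional covariance as a continuous function of the previous pre-activations. That function is built from $\sigma$. It is norm-continuous when $\sigma$ is continuous everywhere, but need not be under (1) alone. Condition (C) retains continuity at one point.

**Proposition 4.2.** *Let $\sigma=\mathbf 1_{(0,\infty)}$ and $D=4$, and let $s_1,\dots,s_4$ be arbitrary. There are a finite measure space and kernel priors that satisfy (M) and all the printed hypotheses, including those on RKHSs, and functions $f,h$, such that $\langle h,Z[f]\rangle$ has no limit in distribution as $J_1\to\infty$. This holds for every $J_2$ and $J_3$.*

## 5 Related works

**Wide networks with scalar neurons.** Neal (1995) used the central limit theorem for one hidden layer, and Lee et al. (2018) and Jacot et al. (2018) took widths to infinity in sequence. Our layer-by-layer plan is theirs. Simultaneous limits were obtained by Matthews et al. (2018) and Hanin (2021), and rates by Basteri and Trevisan (2024). Agrawal et al. (2020) pass limits through layers that stay narrow, as Step 3 does, and Eilers et al. (2024) allow activations with jumps. In these works, a neuron evaluated at one input is a number.

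**Wide neural operators.** The theorem and its covariance recursion are due to de Souza et al. (2025). Düker and Zoubouloglou (2024, Section 7.3) had applied a Hilbert-space central limit theorem to single-layer, low-rank NOs. We have not found this route carried out at arbitrary depth.

**Superposition operators.** For continuous $\sigma$, it is classical that (1) implies continuity on $L^2$ and, for atomless measures, linear growth (Krasnosel'skii, 1951; Appell and Zabrejko, 1990). The domination step of Lemma 3.2 and the growth bound in Proposition 4.1 are versions of these facts, and we claim no novelty for them.

## 6 Discussion

For continuous activations, the iterated limit is a repeated application of the central limit theorem and the continuous mapping theorem. One use of Lusin's theorem extends it to activations that are continuous only at the origin. The central limit theorem also supplies convergence in the norm topology. This is what allows a limit to pass through a nonlinear activation, and characteristic functions of inner products do not supply it on their own.

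Gaussianity of layers $2,\dots,D$ is used only in the Lusin step. For continuous $\sigma$, the proof therefore covers any centered square-integrable laws for the weights and kernels of those layers.

**Limitations.** Like the original theorem, ours concerns iterated limits and gives no rate. We do not determine for which priors an activation with a jump at the origin still has a Gaussian limit.

## References

- D. Agrawal, T. Papamarkou and J. Hinkle (2020). Wide neural networks with bottlenecks are deep Gaussian processes. arXiv:2001.00921.
- J. Appell and P. P. Zabrejko (1990). *Nonlinear Superposition Operators*. Cambridge University Press.
- A. Basteri and D. Trevisan (2024). Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning* 113.
- D. A. de Souza, Y. Zhu, H. J. Cunningham, Y. Saporito, D. Mesquita and M. P. Deisenroth (2025). Infinite neural operators: Gaussian processes on functions. *NeurIPS*. arXiv:2510.16675.
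- M.-C. Düker and P. Zoubouloglou (2024, revised 2026). Breuer–Major theorems for Hilbert space-valued random variables. arXiv:2405.11452.
- L. Eilers, R.-M. Memmesheimer and S. Goedeke (2024). A generalized neural tangent kernel for surrogate gradient learning. *NeurIPS*.
- B. Hanin (2021). Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562.
- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- N. Kovachki et al. (2023). Neural operator: learning maps between function spaces with applications to PDEs. *JMLR* 24.
- M. A. Krasnosel'skii (1951). On the continuity of the operator $Fu(x)=f(x,u(x))$. *Doklady Akad. Nauk SSSR* 77, 185–188.
- J. Lee et al. (2018). Deep neural networks as Gaussian processes. *ICLR*.
- A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner and Z. Ghahramani (2018). Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271.
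- R. M. Neal (1995). *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto.
- S. R. S. Varadhan (1962). Limit theorems for sums of independent random variables with values in a Hilbert space. *Sankhyā A* 24.

## A Computing the covariance function

Let $U,V$ be square-integrable random elements of $L^2$, jointly independent of $B=B^{(\ell)}$, and put $q(x,x')=\mathbb E[U(x)V(x')]$. The weight and the kernel are independent and centered, so cross terms vanish. For all $y,y'$ outside a null subset of $\mathcal X$,

$$\mathbb E[(BU)(y)\,(BV)(y')]=s_\ell^2\,q(y,y')+\iint\kappa_\ell(y,x,y',x')\,q(x,x')\,d\mu(x)\,d\mu(x'). \tag{6}$$

Fubini's theorem applies because $\mathbb E\|k(y,\cdot)\|^2$, $\mathbb E\,U(y)^2$ and $\mathbb E\,V(y)^2$ are finite for almost every $y$. Note that (6) includes the diagonal $y=y'$.

Averaging (6) over the input channels $(U,V)=(f_j,g_j)$ shows that the point values of $G^{(1)}$ have covariance $c^{(1)}$. Suppose those of $G^{(\ell)}$ have covariance $c^{(\ell)}$, and take $U=\sigma(G^{(\ell)}[f])$ and $V=\sigma(G^{(\ell)}[g])$. The point values of $G^{(\ell)}$ are jointly Gaussian, so $q$ is given by (5). By (3) and (6), $G^{(\ell+1)}$ has covariance $c^{(\ell+1)}$. ∎

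## B Proofs

### B.1 The central limit theorem

*Proof of Theorem 2.1.* Put $S_J=J^{-1/2}\sum_{j\le J}\xi_j$, and let $P_m$ project onto the first $m$ vectors of an orthonormal basis. Since $S_J$, $G$ and $\xi_1$ have the same covariance,

$$\mathbb E\|S_J-P_mS_J\|^2=\mathbb E\|G-P_mG\|^2=\mathbb E\|\xi_1-P_m\xi_1\|^2=:\delta_m^2,$$

and $\delta_m\to0$. The finite-dimensional central limit theorem gives $P_mS_J\Rightarrow P_mG$. Hence $\limsup_J|\mathbb EF(S_J)-\mathbb EF(G)|\le2\delta_m$ for every bounded 1-Lipschitz $F$. Let $m\to\infty$. ∎

### B.2 Activations preserve limits

*Proof of Lemma 3.2.* Replacing $\mathcal X$ by $m$ disjoint copies, we may take $m=1$. By Skorokhod's representation, we may assume $\|V_n-V\|\to0$ almost surely. Let $\nu$ be a probability measure equivalent to $\mu$, and put $Q=\mathbb P\otimes\nu$. As real functions of $(\omega,x)$, the $V_n$ converge to $V$ in $Q$-probability.

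**Convergence in probability.** We claim that $\sigma(V_n)\to\sigma(V)$ in $Q$-probability. This is immediate if $\sigma$ is continuous.

In general, fix $\varepsilon>0$. Lusin's theorem gives an open set $O\subseteq\mathbb R\setminus\{0\}$ with $\int_O dt/|t|\le\varepsilon$ such that $\sigma$ restricted to $(\mathbb R\setminus\{0\})\setminus O$ is continuous. By (C), its restriction to the closed set $\mathbb R\setminus O$ is continuous too. Extend that restriction to a continuous $\tau:\mathbb R\to\mathbb R$.

The $Q$-law of $V_n$ is a mixture of laws $\mathcal N(0,s^2)$ with $s\ge0$. Each gives $O$ mass at most $\varepsilon$. For $s=0$ this holds because $0\notin O$. For $s>0$ the density is at most $1/|t|$, because $re^{-r^2/2}\le1$. So $Q(V_n\in O)\le\varepsilon$, and since $O$ is open, $Q(V\in O)\le\varepsilon$ as well. For $\delta>0$,

$$Q\big(|\sigma(V_n)-\sigma(V)|>\delta\big)\le2\varepsilon+Q\big(|\tau(V_n)-\tau(V)|>\delta\big).$$

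The last term tends to $0$, which proves the claim.

**Domination.** Every subsequence now has a further subsequence along which, for almost every $\omega$,

$$\sigma(V_n)\to\sigma(V)\quad\mu\text{-a.e.},\qquad\sum_n\|V_n-V\|<\infty.$$

Fix such an $\omega$. Along this subsequence, $M(x)=\sup_n|\sigma(V_n(x))|$ is finite almost everywhere. Let $n(x)$ be the first index with $|\sigma(V_n(x))|\ge M(x)/2$, and put $v(x)=V_{n(x)}(x)$. The function $v$ is measurable, and

$$|v|\le|V|+\sum_n|V_n-V|\in L^2.$$

By (1), $M\le2|\sigma(v)|\in L^2$. Dominated convergence gives $\|\sigma(V_n)-\sigma(V)\|\to0$.

Thus every subsequence of $\sigma(V_n)$ has a further subsequence converging almost surely in norm to $\sigma(V)$. Hence $\sigma(V_n)\Rightarrow\sigma(V)$. ∎

### B.3 The infinite-width limit

*Proof of Theorem 3.1.*

**Step 1.** Let $\mathbf G^{(\ell)}=(G^{(\ell)}_1,\dots,G^{(\ell)}_{J_\ell})$ consist of independent copies of $G^{(\ell)}$, independent of all the layers. Define

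$$Y^{(\ell)}=(H^{(D)}\circ\sigma)\circ\cdots\circ(H^{(\ell+1)}\circ\sigma)\circ\mathbf G^{(\ell)}.$$

Then $Y^{(1)}$ has the law of $Z$, $Y^{(D)}$ is a copy of $G^{(D)}$, and $Y^{(\ell)}$ does not involve $J_1,\dots,J_{\ell-1}$. It suffices to show, for each $\ell<D$, that $Y^{(\ell)}\Rightarrow Y^{(\ell+1)}$ as $J_\ell\to\infty$ with the later widths fixed.

**Step 2.** Fix inputs $f_1,\dots,f_N$. The outputs of layer $\ell+1$ in $Y^{(\ell)}$ are

$$S=\frac1{\sqrt{J_\ell}}\sum_{j=1}^{J_\ell}\xi_j,\qquad
\xi_j=\Big(B^{(\ell+1)}_{ij}\,\sigma\big(G^{(\ell)}_j[f_n]\big)\Big)_{i\le J_{\ell+1},\ n\le N}.$$

The $\xi_j$ are i.i.d. in the fixed space $(L^2)^{J_{\ell+1}N}$. By (2) and (M), they are centered and square-integrable.

Entries of $\xi_j$ with different $i$ are uncorrelated, because the $B^{(\ell+1)}_{ij}$ are centered and independent of each other and of $G^{(\ell)}_j$. Entries with the same $i$ have the covariance of $(G^{(\ell+1)}[f_n])_n$, by (3). Theorem 2.1 therefore gives

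$$S\Rightarrow\big(\mathbf G^{(\ell+1)}[f_n]\big)_{n\le N}.$$

**Step 3.** Apply the remaining maps $\sigma,H^{(\ell+2)},\dots,\sigma,H^{(D)}$, if there are any, to both sides in turn.

Each $\sigma$ preserves convergence by Lemma 3.2, since its argument on the left is the output of a layer and hence a Gaussian mixture. Each $H^{(r)}$ has parameters that are independent of its argument, with a law not depending on $J_\ell$. The parameters and the argument therefore converge jointly, and by (2) the continuous mapping theorem applies.

We obtain $(Y^{(\ell)}[f_n])_n\Rightarrow(Y^{(\ell+1)}[f_n])_n$, as required. The covariance of $G^{(D)}$ was computed in Appendix A. ∎

## C Details on the hypotheses

### C.1 The moment condition

*Proof of Proposition 4.1.* Let $a=1$ if $\mu$ is finite and $a=0$ otherwise. A bound $\sigma(t)^2\le C(a+t^2)$ gives (M) by induction, since each $G^{(\ell)}[f]$ is square-integrable. This proves the second assertion.

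Suppose that $\mu$ has no atoms and that no such bound holds. For $r\ge1$, choose $t_r$ with $\sigma(t_r)^2>2^r(a+t_r^2)$. If $a=0$, then (1) forces $\sigma(0)=0$, so $t_r\ne0$. Put $b=\min(1,\mu(\mathcal X))$ and choose disjoint sets $A_r$ with $\mu(A_r)=b\,2^{-r}/(a+t_r^2)$. Then $u=\sum_rt_r\mathbf 1_{A_r}$ has $\|u\|^2\le b$, while $\|\sigma(u)\|^2\ge\sum_rb=\infty$. This contradicts (1).

Finally, let $\mathcal X$ be one point of mass $1$, so that (1) holds for every $\sigma$. Take $D=2$, $J_0=1$, zero kernels, $s_1=s_2=1$, $f=1$ and $\sigma(t)=e^{t^2}$. Given the first-layer weights $g_j$, the output is centered normal with variance $J_1^{-1}\sum_je^{2g_j^2}$. This variance tends to infinity almost surely, because $\mathbb E\,e^{2g_1^2}=\infty$. The output laws therefore have no limit. ∎

### C.2 The continuity condition

*Proof of Proposition 4.2.* The Heaviside function satisfies $\sigma(t)+\sigma(-t)=\mathbf 1\{t\ne0\}$. We use this identity to pass a statistic of the first layer to the output without averaging it away.

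**Domain.** Let $\mathcal X$ be a countable subset of $\mathbb R$, labelled as the disjoint union of

$$\mathcal X_0=\{o\},\quad\mathcal X_1=\mathbb N_0\cup\{\infty\},\quad\mathcal X_2=\mathbb N_0\times\{+,-\},\quad\mathcal X_3=\{+,-\},\quad\mathcal X_4=\{*\}.$$

Give the points $n$ and $(n,\pm)$ mass $m_n=2^{-\lfloor n/2\rfloor}$, and the other five points mass $1$. The measure is finite and $\sigma$ is bounded, so (1) and (M) hold. Every point has positive mass, so the $L^2$ spaces over $\mathcal X$ and $\mathcal X\times\mathcal X$ are themselves RKHSs.

**Kernels.** Put $t_n=2^{n^2}$. With independent standard normals $g,g',\eta_2,\eta_3,\eta_4$, set

$$\begin{aligned}
k^{(1)}(n,o)&=g/t_n-g', & k^{(1)}(\infty,o)&=-g',\\
k^{(2)}((n,\pm),n)&=\pm\eta_2, & k^{(2)}((n,\pm),\infty)&=\mp m_n\eta_2,\\
k^{(3)}(\pm,(n,e))&=\pm(-1)^n\eta_3, & k^{(4)}(*,e)&=\eta_4,
\end{aligned}$$

for $n\in\mathbb N_0$ and $e\in\{+,-\}$. All other values are zero. These kernels are centered Gaussian elements of $L^2(\mathcal X\times\mathcal X)$.

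Take $J_0=1$, $f=\mathbf 1_{\{o\}}$ and $h=\mathbf 1_{\{*\}}$. Let $z^{(\ell)}_i$ be channel $i$ of the output of layer $\ell$. Since $\sigma(0)=0$, it is supported in $\mathcal X_0\cup\dots\cup\mathcal X_\ell$. The scalar weights of layer $\ell$ therefore contribute nothing on $\mathcal X_\ell$.

**Propagation.** All identities below hold almost surely. Let $(g_j,g_j')$ be the copy of $(g,g')$ in channel $j$, and put $R=\max_{j\le J_1}g_j/g_j'$. The values $z^{(1)}_j(n)$ and $z^{(1)}_j(\infty)$ have opposite signs exactly when $g_j/g_j'>t_n$. Hence

$$z^{(2)}_i(n,\pm)=\pm\frac{m_n}{\sqrt{J_1}}\sum_j\eta_{2,ij}\Big[\sigma\big(z^{(1)}_j(n)\big)-\sigma\big(z^{(1)}_j(\infty)\big)\Big]$$

is nonzero exactly when $R>t_n$. So $\sum_e\sigma(z^{(2)}_i(n,e))=\mathbf 1\{R>t_n\}$ in every channel. Pairing $n=2r$ with $n=2r+1$ gives

$$z^{(3)}_i(\pm)=\pm\Big(\frac1{\sqrt{J_2}}\sum_j\eta_{3,ij}\Big)\sum_{r\ge0}2^{-r}\,\mathbf 1\{t_{2r}<R\le t_{2r+1}\}.$$

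This is nonzero exactly on the event $E=\bigcup_r\{t_{2r}<R\le t_{2r+1}\}$. Therefore

$$\langle h,Z[f]\rangle=\mathbf 1_E\cdot\frac1{\sqrt{J_3}}\sum_j\eta_{4,1j}.$$

Its law is $\mathbb P(E)\,\mathcal N(0,1)+(1-\mathbb P(E))\,\delta_0$, whatever $J_2$ and $J_3$ are.

**Oscillation.** The ratios $g_j/g_j'$ are independent standard Cauchy variables. Thus $\mathbb P(R\le t)=(1-p(t))^{J_1}$, where $p(t)\sim1/(\pi t)$ as $t\to\infty$. For $J_1=2^{n^2+n}$ we have $J_1/t_n\to\infty$ and $J_1/t_{n+1}\to0$, so $\mathbb P(t_n<R\le t_{n+1})\to1$. The law of $\langle h,Z[f]\rangle$ therefore tends to $\mathcal N(0,1)$ along even $n$ and to $\delta_0$ along odd $n$. ∎
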